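\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Pb}{{\mathbf{Pr}}}
\newcommand{\E}{{\mathbf{E}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the Reduction of Markov Trials with Positive Transition Probabilities to Independent Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ steps of a homogeneous Markov chain with $d$ states and positive transition probabilities. We construct a sample made of independent groups, of size bounded uniformly in $n$, whose empirical distribution has almost the same law as that of the chain. Every event, however rare, has the same probability up to a relative error $\exp\{-cn^{1/(d+1)}\}$, and the two unordered samples can be coupled so that they never differ in more than one observation. This is false for general irreducible aperiodic chains.

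For a single sum $S$ of $[0,1]$-valued functions of the states we obtain explicit constants. Here the chain may be inhomogeneous and the state space arbitrary, provided that the Birkhoff contraction coefficients are at most $\kappa<1$. Then $|S-hB|\le 3h/2$ almost surely, where $B$ is a sum of independent Bernoulli variables and $h=\pi/(\pi-4\arctan\sqrt\kappa)$. The step $h$ is optimal for every $\kappa$, and the constant $3/2$ is optimal for $\kappa=0$.
\end{abstract}

\section{Introduction}

Let $Y_0,Y_1,\ldots$ be a Markov chain with states $1,\ldots,d$, and let $N_n$ be the vector whose coordinate $N_n(y)$ counts the visits to $y$ at times $1,\ldots,n$. If the trials are independent, $N_n$ is a sum of independent bounded vectors. For $d=2$ this is the scheme of Bernoulli.

Hoeffding \cite{Hoef} proved exponential bounds for sums of independent bounded variables, and Bentkus \cite{Ben} bounded their tails by Bernoulli tails up to a constant factor. Nikulin \cite{Nik} returned to Bernoulli's comparison of neighbouring groups of binomial probabilities, and used it to remove the factor 2 from Hoeffding's bound in Bernoulli's setting. He suggested extensions to bounded variables and to the uniform metric for empirical distributions, and pointed to the related bounds of Le\'on and Perron \cite{LP} for Markov chains.

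An argument of Bernoulli's kind needs the probabilities themselves, far into the tails. Upper bounds for them are not enough. This raises the question whether the whole distribution produced by dependent trials can also be produced by independent bounded trials.

The known reductions stop short of this. Doeblin's decomposition \cite{Doe} has a random number of blocks of unbounded length. Strong approximation \cite{MR} has an unbounded error of order $\log n$. Translated Poisson approximation \cite{BL} has an absolute error of order $n^{-1/2}$, which says little about rare events. Exact large deviation asymptotics \cite{KM} describe rare events through an eigenvalue, without an independent model. If we simply cut the path into blocks of fixed length and declare them independent, we change in general even the limiting variance.

Section~\ref{sec:discrete} contains the main result. For a homogeneous chain with positive transition probabilities, we construct a sum $T$ of independent vectors, bounded uniformly in $n$, such that
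\begin{equation}\label{eq:main}
|\Pb(T\in\mathcal A)-\Pb(N_n\in\mathcal A)|\le \exp\{-cn^{1/(d+1)}\}\,\Pb(N_n\in\mathcal A)
\quad\mbox{for all }\mathcal A\subset\mathbb Z^d .
\end{equation}
Moreover, $T$ can be obtained from $N_n$ by changing at most one observation. The proof rests on a factorization lemma given in Section~\ref{sec:lemma}. Section~\ref{ssec:pos} shows that irreducibility and aperiodicity cannot replace positivity.

In Section~\ref{sec:bern} we ask when the independent terms can be taken to be Bernoulli variables. We prove that a bounded nonnegative variable $S$ with $\E e^{zS}\ne0$ for $|\im z|<\pi$ lies within $3/2$ of a sum of independent Bernoulli variables, and that $3/2$ is optimal. The closest earlier work is that of Ghosh, Liggett and Pemantle \cite{GLP}. They showed that $\lfloor X/k\rfloor$ is such a sum whenever $X$ is, and asked about other multipliers and about weighted sums; see also \cite[Section 4]{TT}. For integer variables, Michelen and Sahasrabudhe \cite{MS} derived normal approximation from the same kind of condition on the zeros.

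Section~\ref{sec:cont} treats inhomogeneous chains on arbitrary state spaces with a given bound $\kappa<1$ on the Birkhoff coefficients. It determines the smallest step that the Bernoulli variables can have.

\section{Main lemma and definitions}\label{sec:lemma}

A \emph{Bernoulli sum} is a finite sum of independent $\{0,1\}$-valued variables with arbitrary parameters in $[0,1]$. A \emph{group of size $s$} is a random vector in $\mathbb Z_+^d$ whose coordinates always add up to $s$. It represents an unordered sample of $s$ observations.

For real polynomials in $w=(w_1,\ldots,w_d)$ we write $q\ll Q$ if the absolute value of each coefficient of $q$ is at most the corresponding coefficient of $Q$. Such relations may be added and multiplied.

Fix a nonconstant homogeneous polynomial $W$ in which every monomial of degree $\deg W$ has a positive coefficient. Let $V_k$ be the space of functions $q/W^k$, where $q$ is real and homogeneous of degree $k\deg W$. Then $\dim V_k\le(1+k\deg W)^{d-1}$. Put
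$$\U=\{q/W\in V_1:\ q\ll W\}.$$
This set is compact, convex and symmetric, and the products of $k$ of its elements span $V_k$. Let $|\cdot|_k$ be the norm on $V_k$ whose unit ball is the convex hull of these products; $|\cdot|_0$ is the absolute value. By construction,
\begin{equation}\label{eq:norm}
|fg|_{k+l}\le|f|_k\,|g|_l,\qquad W^kf\ll|f|_k\,W^k\qquad(f\in V_k,\ g\in V_l).
\end{equation}
By a \emph{series} we mean a formal sum $F(t)=\sum_{k\ge0}f_kt^k$ with $f_k\in V_k$. We put $\|F\|_\rho=\sum_k|f_k|_k\rho^k$. For each $\rho>0$ the series of finite norm form a commutative Banach algebra.

\begin{lemma}\label{lm:main}
Let $L$ be a series without constant term, with $\|L\|_{150}<\infty$, and let $K$ be a natural number. Then $e^L=\Phi e^{\Delta}$, where
$$\Phi(t)=\prod_{i=1}^J(1+a_iu_it+a_i'u_i^2t^2),\qquad u_i\in\U,\quad a_i,a_i'\in\mathbb R,\quad|a_i|+|a_i'|\le\tfrac12,$$
and
$$J\le\|L\|_{150}+CK^{d+1},\qquad\|\Delta\|_5\le2^{-K}\left(\|L\|_{150}+CK^{d+1}\right).$$
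The constant $C$ depends only on $d$ and $\deg W$.
\end{lemma}
\textit{Proof:}
Write $L=\sum_k L_kt^k$. With independent uniform signs $s_i$, the polarization identity reads
$$u_1\cdots u_k=\frac{k^k}{k!}\,\E\left[s_1\cdots s_k\left(\frac{s_1u_1+\cdots+s_ku_k}{k}\right)^k\right].$$
Since $k^k/k!\le e^k$, the function $L_k$ lies in $e^k|L_k|_k$ times the convex hull of $\{\pm u^k:u\in\U\}$. By Carath\'eodory's theorem, $L_k$ is a sum of at most $1+\dim V_k$ terms $cu^k$ with $u\in\U$ and $\sum|c|\le e^k|L_k|_k$. The total number of terms for $k\le K$ is $O(K^d)$.

Consider one such term. Put $x=10^k|c|$, $\nu=\lceil5x+K/k\rceil$ and
$$\phi(y)=\sum_{j=0}^{\nu}\frac{(cy^k)^j}{j!},\qquad e^{-cy^k}\phi(y)-1=\sum_j\gamma_jy^j .$$
Then $\gamma_j=0$ for $j\le K$, and
$$\sum_j|\gamma_j|10^j\le e^x\sum_{j>\nu}\frac{x^j}{j!}\le e^{3x}2^{-\nu}\le1 .$$
Hence $\sum_j|\gamma_j|5^j\le2^{-K}$. This has two consequences. First,
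$$\phi(ut)=\exp\{cu^kt^k+\Delta'\},\qquad\|\Delta'\|_5\le2^{1-K}.$$
Second, $\phi$ has no zeros in $|y|\le5$. It is therefore a product of real factors $1+ay+a'y^2$ with $|a|\le2/5$ and $|a'|\le1/25$. The number of these factors is at most $k\nu\le5kx+2K$.

Let $\Phi$ be the product of the polynomials $\phi(ut)$ over all terms with $k\le K$. The bound for $J$ follows from $5k(10e)^k\le150^k$. The bound for $\Delta$ follows by adding the errors $\Delta'$ and using $\|\sum_{k>K}L_kt^k\|_5\le2^{-K}\|L\|_{150}$.
$\blacksquare$

\section{General discrete case}\label{sec:discrete}

\begin{theorem}\label{th:main}
For $d\ge2$ and $\delta>0$ there exist $D$ and $c>0$, depending only on $d$ and $\delta$, with the following property. Let $Y_0,Y_1,\ldots$ be a homogeneous Markov chain with $d$ states, an arbitrary law of $Y_0$, and all transition probabilities $P(x,y)\ge\delta$. Then for every $n$ there are independent groups of sizes at most $D$ and of total size $n$ whose sum $T$ satisfies (\ref{eq:main}). Moreover, $N_n$ and $T$ can be coupled so that
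\begin{equation}\label{eq:coupling}
\sum_{y=1}^d|N_n(y)-T(y)|\le2\ \mbox{ a.s.},\qquad\Pb(N_n\ne T)\le\exp\{-cn^{1/(d+1)}\}.
\end{equation}
\end{theorem}
\textit{Proof:}
We approximate the generating function of $N_n$, coefficient by coefficient, by a product of polynomials of bounded degree with nonnegative coefficients. It suffices to treat $n\ge n_0(d,\delta)$, since for smaller $n$ we may use the single group $N_n$.

Choose a natural number $p$ with $(1-\delta^8)^p\le1/300$, and put
$$\ell=2p+d,\qquad\varepsilon_1=\frac1{100\,\ell},\qquad\varepsilon=\frac{\varepsilon_1}{300\cdot2^{d+1}} .$$
A block length $m=m(d,\delta)$ will be fixed in Step 1.

\smallskip\noindent\emph{Step 1: a long block has almost rank one.}
Let $A$ be the matrix with entries $P(x,y)w_y$, and let the row vector $\mu$ be the law of $Y_0$. The generating function of $N_n$ is $g_n=\mu A^n\one$. Put $G=A^m$ and $Z=\operatorname{tr}G$.

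Each of $g_n$, $G_{xy}$ and $Z$ is a sum over words, and the weight of a word is a product of factors from $[\delta,1]$. Changing one factor gives
\begin{equation}\label{eq:compare}
G_{xy}\ll\delta^{-1}G_{x'y},\qquad
\delta g_{i+j}\ll g_ig_j\ll\delta^{-1}g_{i+j},\qquad
\delta g_m\ll Z\ll\delta^{-1}g_m .
\end{equation}

Every $2\times2$ minor of $A$ is $\ll(1-\delta^2)$ times the corresponding permanent. Minors of a product are given by the Cauchy--Binet formula, and permanents by the same formula with additional nonnegative terms. By induction, every $2\times2$ minor of $G$ is $\ll(1-\delta^2)^m$ times the corresponding permanent. With (\ref{eq:compare}) this gives
\begin{equation}\label{eq:minor}
G_{xy}G_{x'y'}-G_{xy'}G_{x'y}\ll\sigma\,G_{xy}G_{x'y'},\qquad\sigma=2\delta^{-2}(1-\delta^2)^m .
\end{equation}

Write $\det(I-sG)=\sum_{j=0}^d(-1)^je_js^j$. Here $e_j$ is the sum of the principal minors of order $j$, and $e_1=Z$. In a principal minor of order $j\ge2$, pair the terms that differ by exchanging the first two rows. By (\ref{eq:compare}) and (\ref{eq:minor}), the minor is $\ll\sigma\delta^{-j}j!$ times the product of its diagonal entries. Hence $e_j\ll\sigma\delta^{-d}Z^j$.

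Let $n=m+r+Mm$ with $0\le r<m$. Put $b_j=g_{m+r+jm}$ and $b=b_0$, so that $g_n=b_M$. Taking $y'=x'$ in (\ref{eq:minor}) and summing over $x'$, we get $G^2-ZG\ll\sigma ZG$ in each entry. Consequently,
$$b_j-Zb_{j-1}\ll\sigma Zb_{j-1},\qquad b_j\ll(1+\sigma)^j\,bZ^j .$$
By Cramer's rule,
\begin{equation}\label{eq:cramer}
\det(I-sG)\sum_{j\ge0}b_js^j=b+\sum_{j=1}^{d-1}c_js^j,\qquad
c_j=b_j-Zb_{j-1}+\sum_{i=2}^j(-1)^ie_ib_{j-i}.
\end{equation}
Since $\sigma\to0$ as $m\to\infty$, we can fix $m$ so that, for every $r$,
\begin{equation}\label{eq:small}
e_j\ll\varepsilon Z^j\quad(2\le j\le d),\qquad c_j\ll\varepsilon\,bZ^j\quad(1\le j<d).
\end{equation}

Put $\xi_j=(-1)^{j-1}e_j/Z^j$ and $\zeta_j=c_j/(bZ^j)$ for these values of $j$. Then (\ref{eq:cramer}) gives $g_n=bZ^MF_M(\xi,\zeta)$, where the polynomials $F_j$ are defined by
\begin{equation}\label{eq:rec}
F_0=1,\qquad F_j=F_{j-1}+\sum_{i=2}^d\xi_iF_{j-i}+\zeta_j\quad(j\ge1),
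\end{equation}
with $F_j=0$ for $j<0$ and $\zeta_j=0$ for $j\ge d$. The coefficients of $F_M$ are nonnegative. Each of its monomials contains at most one factor $\zeta_j$, and the indices of all its factors add up to at most $M$.

\smallskip\noindent\emph{Step 2: application of the lemma.}
We take $W=Z^\ell$ in Section~\ref{sec:lemma}. Then $\xi_j\in\varepsilon\U$, but we must remove $b$ from the denominator of $\zeta_j$. By (\ref{eq:compare}), the polynomial $R=Z^2-\delta^4bg_{m-r}$ has nonnegative coefficients and $R\ll(1-\delta^8)Z^2$. Put $z=R^p/Z^{2p}$, so that $z\in\frac1{300}\U$. We have
$$Z^{2p}(1-z)=bb^*\ll Z^{2p},\qquad b^*=\delta^4g_{m-r}\sum_{i=0}^{p-1}R^iZ^{2(p-1-i)},$$
and $b^*$ has nonnegative coefficients. Thus $\zeta_j(1-z)=c_jb^*/Z^{j+2p}\in\varepsilon\U$.

In (\ref{eq:rec}), substitute the series
\begin{equation}\label{eq:subst}
\xi_jt\ \mbox{ for }\xi_j,\qquad\zeta_j(1-z)\,t\sum_{i\ge0}z^it^i\ \mbox{ for }\zeta_j ,
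\end{equation}
and call the result $F_j(t)$. The series (\ref{eq:subst}) have $\|\cdot\|_{150}\le300\varepsilon$. We claim that $F_j(t)=(1+h_j)F_{j-1}(t)$ with $\|h_j\|_{150}\le\varepsilon_1$. If this holds for all $i<j$, then $\|(1+h_i)^{-1}\|_{150}\le2$ for these $i$. Dividing (\ref{eq:rec}) by $F_{j-1}(t)$, we obtain
$$\|h_j\|_{150}\le300\varepsilon\,(2^d+2^d)=\varepsilon_1 ,$$
which proves the claim. Therefore $F_M(t)=e^L$, where $L=\sum_{j=1}^M\log(1+h_j)$ has no constant term and $\|L\|_{150}\le2\varepsilon_1M$. The same induction, applied to real numbers, gives
\begin{equation}\label{eq:growth}
F_M(2\varepsilon,\ldots,2\varepsilon)\le e^{\varepsilon_1M}.
\end{equation}

Apply Lemma~\ref{lm:main} with $K=\lfloor(\varepsilon_1M/C)^{1/(d+1)}\rfloor$, and put $\Theta=e^\Delta-1$. For large $M$,
\begin{equation}\label{eq:fact}
F_M(t)=\Phi(t)(1+\Theta(t)),\qquad J\le3\varepsilon_1M,\qquad\|\Theta\|_5\le M2^{-K}\le1 .
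\end{equation}

\smallskip\noindent\emph{Step 3: return to polynomials.}
Let $H=\lfloor M/(2\ell)\rfloor$. For large $M$ we have $\ell(H+1+2J)\le M$. Let $F^*$ be the sum of the coefficients of $t^0,\ldots,t^H$ in $F_M(t)$.

Consider a monomial of $F_M(\xi,\zeta)$ with $k$ factors. Its contribution to $F_M(\xi,\zeta)-F^*$ is the monomial itself if $k>H$. If $k\le H$, the contribution is the monomial times $z^{H+1-k}$ when a factor $\zeta_j$ is present, and zero otherwise. The power of $Z$ in the denominator is at most $M$ in the first case and at most $\ell(H+1)\le M$ in the second. So by (\ref{eq:small}), the contribution multiplied by $bZ^M$ is a polynomial which is $\ll2^{-H}(2\varepsilon)^k\,bZ^M$. Summing with the help of (\ref{eq:growth}), we get
\begin{equation}\label{eq:e1}
g_n-bZ^MF^*\ll2^{-H}e^{\varepsilon_1M}\,bZ^M .
\end{equation}

Let $\Theta_H$ be the part of $\Theta$ of degree at most $H$ in $t$. The product $\Phi(1+\Theta_H)$ has degree at most $H+2J$, agrees with $F_M(t)$ up to degree $H$, and has $\|\cdot\|_2\le2\cdot3^J$. The norms of its coefficients of degree above $H$ therefore add up to at most $2^{-H}3^J$. By (\ref{eq:norm}),
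\begin{equation}\label{eq:e2}
bZ^MF^*-bZ^M\Phi(1)(1+\Theta_H(1))\ll2^{-H}3^J\,bZ^M .
\end{equation}

Now define
\begin{equation}\label{eq:Q}
Q=bZ^M\Phi(1)=b\cdot Z^{M-2\ell J}\cdot\prod_{i=1}^JW^2(1+a_iu_i+a_i'u_i^2).
\end{equation}
Each of the last $J$ factors is a homogeneous polynomial of degree $2\ell m$ whose coefficients are at least those of $W^2/2$. In particular, $bZ^M\ll2^JQ$. Since $M-2\ell J\ge\ell H$, the factor $Z^{M-2\ell J}$ clears the denominator of $\Theta_H(1)$, and (\ref{eq:norm}) gives $Q\,\Theta_H(1)\ll\|\Theta\|_5\,Q$. Together with (\ref{eq:fact})--(\ref{eq:e2}) this yields $g_n-Q\ll\tau Q$, where
$$\tau=M2^{-K}+2^{J-H}(e^{\varepsilon_1M}+3^J)\le M2^{-K}+4e^{-M/(4\ell)} .$$
For large $n$ we have $\tau\le\exp\{-c'n^{1/(d+1)}\}\le1/3$, with $c'=c'(d,\delta)>0$.

Normalize $b$, each copy of $Z$, and each of the last $J$ factors in (\ref{eq:Q}) to have value 1 at $(1,\ldots,1)$. They become generating functions of groups of size at most $2\ell m$. Let $T$ be the sum of independent groups with these laws. Since $|1/Q(1,\ldots,1)-1|\le\tau$, we obtain for every vector $k$
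\begin{equation}\label{eq:ratio}
\Pb(T=k)=(1+\eta(k))\Pb(N_n=k),\qquad|\eta(k)|\le3\tau .
\end{equation}
This proves (\ref{eq:main}).

\smallskip\noindent\emph{Step 4: the coupling.}
We use a canonical path argument in the manner of \cite{JS}. Let $Y'$ be an independent copy of the chain, and let $N^{(s)}$ be the vector of counts of the word $Y'_1,\ldots,Y'_s,Y_{s+1},\ldots,Y_n$. As in (\ref{eq:compare}), $\Pb(N^{(s)}=k)\le\delta^{-1}\Pb(N_n=k)$. The vectors $N^{(0)}$ and $N^{(n)}$ are independent, and $\E\eta(N^{(0)})=0$. Hence, by telescoping,
$$\Pb(T=k)-\Pb(N_n=k)=\sum_{s=1}^n\E\left[\eta(N^{(0)})\left(\one\{N^{(s-1)}=k\}-\one\{N^{(s)}=k\}\right)\right].$$
So the law of $T$ arises from that of $N_n$ by transfers of mass between vectors that differ in one observation. The total mass leaving $k$ is at most $6n\tau\delta^{-1}\Pb(N_n=k)$. For large $n$ this does not exceed $\Pb(N_n=k)$, and all the transfers can be made at once. They define a coupling in which at most one observation changes, and this happens with probability at most $6n\tau/\delta$. We obtain (\ref{eq:coupling}) with $c=c'/2$.
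$\blacksquare$

\begin{corollary}
Under the conditions of Theorem~\ref{th:main}, let $X_1,\ldots,X_n$ be real variables that are independent given the chain, the law of $X_i$ being determined by the value of $Y_i$. Then their empirical distribution function can be coupled with that of a sample of size $n$, made of independent blocks of size at most $D$, so that the uniform distance is at most $1/n$ almost surely. The two functions coincide with probability at least $1-\exp\{-cn^{1/(d+1)}\}$.
\end{corollary}
\textit{Proof:}
For each state $y$ take an i.i.d.\ sequence with the corresponding law, independently of everything else. Use its first $N_n(y)$ terms in one sample and its first $T(y)$ terms in the other.
$\blacksquare$

\subsection{The role of positivity}\label{ssec:pos}

\begin{proposition}
There is an irreducible, aperiodic and reversible chain with three states for which the following holds. For any fixed $D$, the vectors $N_n$ cannot be coupled, with a deterministic error bound $o(n)$, to sums of independent groups of sizes at most $D$ and of total size $n$.
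\end{proposition}
\textit{Proof:}
Let $P(1,2)=P(2,1)=P(3,3)=0$, and let the other six entries equal $1/2$. For real $s$ and $\lambda$,
$$n^{-1}\log\E\exp\{sN_n(1)-\lambda N_n(3)\}\to\varphi_\lambda(s),$$
where $\varphi_\lambda(s)$ is the logarithm of the spectral radius of $P\operatorname{diag}(e^s,1,e^{-\lambda})$. A coupling with error $o(n)$ would give the same limit for the sums of groups. For those sums the second derivative in $s$ is at most $D/4$, because a coordinate of a group of size $j$ has variance at most $j^2/4$ under any law. Hence
$$\varphi_\lambda(s)+\varphi_\lambda(-s)-2\varphi_\lambda(0)\le Ds^2/4 .$$
But $\varphi_\lambda(s)\to\max\{s,0\}-\log2$ as $\lambda\to\infty$. We get $|s|\le Ds^2/4$, which fails for small $s\ne0$.
$\blacksquare$

\section{Bernoulli sums}\label{sec:bern}

We use the classical fact \cite{KS} that a nontrivial real combination of $j$ distinct real exponentials has at most $j-1$ real zeros, counted with multiplicity. In particular, such combinations interpolate arbitrary values at $j$ points. The interpolation of a step function below follows the proof of the Chebyshev--Markov--Stieltjes inequalities \cite{KS}.

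\begin{lemma}\label{lm:round}
Let $X$ have essential infimum $a\in(0,1)$ and essential supremum $b\in(m,m+1)$, where $m\ge0$ is an integer. Suppose that $\E e^{zX}\ne0$ for $|\im z|\le\pi$. Then $I(t)=\E[t^X\sin\pi X]$ has exactly $m$ positive zeros $\tau_1<\cdots<\tau_m$. The Bernoulli sum $B$ with parameters $1/(1+\tau_j)$ satisfies, for all integers $k$,
\begin{equation}\label{eq:sandwich}
\Pb(X\ge k)\le\Pb(B+1\ge k),\qquad\Pb(X\le k)\le\Pb(B\le k).
\end{equation}
\end{lemma}
\textit{Proof:}
Put $g(w)=\E w^X$ in the plane cut along $(-\infty,0]$. Values at $-t<0$ are taken on the upper edge of the cut, so that $\im g(-t)=I(t)$.

\smallskip\noindent\emph{Step 1: the zeros.}
The function $g$ does not vanish for $0\le\arg w\le\pi$, so it has there a continuous argument that is zero for $w>0$. Uniformly in $\varphi\in[0,\pi]$, the ratio $g(te^{i\varphi})/g(t)$ tends to $e^{ia\varphi}$ as $t\to0$ and to $e^{ib\varphi}$ as $t\to\infty$. Thus $\pi^{-1}\arg g(-t)$ runs from $a$ to $b$ and takes each of the values $1,\ldots,m$.

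Suppose that $I$ had $m+1$ distinct zeros $t_j$. Some nontrivial combination $v(x)$ of the functions $t_j^x$ vanishes at $1,\ldots,m$. These zeros are simple and there are no others. So $v(x)\sin\pi x$ has one strict sign at all nonintegers of $(0,m+1)$. This contradicts $\E[v(X)\sin\pi X]=0$, because $X$ is not integer-valued.

Hence $I$ has exactly $m$ zeros, and $\arg g(-\tau_j)=\pi j$. Put
$$Q(w)=w\prod_{j=1}^m(w+\tau_j)=\sum_{l=1}^{m+1}q_lw^l .$$
The generating function of $B+1$ is $Q(w)/Q(1)$. Comparing signs, we find
\begin{equation}\label{eq:signs}
\frac{I(t)}{Q(-t)}<0\quad(t\notin\{\tau_j\}),\qquad\frac{g(-\tau_j)}{Q'(-\tau_j)}>0 .
\end{equation}

The first inequality in (\ref{eq:sandwich}) is trivial unless $2\le k\le m$. For such $k$ put
$$Q_+(w)=\sum_{l\ge k}q_lw^l,\qquad g_+(w)=\E[w^X;X\ge k],\qquad\Psi=w^{-k}\left(\frac{Q_+}{Q}\,g-g_+\right).$$
We have to show that $\Psi(1)\ge0$.

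\smallskip\noindent\emph{Step 2: the sign on the cut.}
Fix $t>0$ different from all $\tau_j$. Let $u(x)=c_0+\sum_jc_j(\tau_j/t)^x$ equal 0 at $0,\ldots,k-1$ and equal 1 at $k+1,\ldots,m+1$. By Rolle's theorem, $u'$ has a zero inside each of the $m-1$ unit intervals that make up $[0,k-1]\cup[k+1,m+1]$. As $u'$ is a combination of $m$ exponentials, these zeros are simple and there are no others.

It follows that $u$ increases from 0 to 1 on $[k-1,k+1]$. It also follows that the sign of $u(x)-\one\{x\ge k\}$ alternates from each unit interval of $[0,m+1]$ to the next. This sign is positive on $(k-1,k)$, and so
$$(-1)^k\big(u(x)-\one\{x\ge k\}\big)\sin\pi x\le0,\qquad0\le x\le m+1 .$$
Multiply by $t^x$, put $x=X$ and take expectations. Since $I(\tau_j)=0$,
\begin{equation}\label{eq:cut}
(-1)^k\big(c_0I(t)-\im g_+(-t)\big)\le0 .
\end{equation}
Since $Q(-\tau_j)=0$, we also have
$$c_0Q(-t)=\sum_lq_l(-t)^lu(l)=Q_+(-t)-(1-u(k))\,q_k(-t)^k .$$
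Therefore, by (\ref{eq:signs}) and (\ref{eq:cut}),
$$\im\Psi(-t)=(-t)^{-k}\big(c_0I(t)-\im g_+(-t)\big)+(1-u(k))\,q_k\frac{I(t)}{Q(-t)}\le0 .$$

\smallskip\noindent\emph{Step 3: Cauchy's formula.}
The function $\Psi$ continues meromorphically across each edge of the cut, with simple poles at the points $-\tau_j$ and residues
$$\rho_j=(-\tau_j)^{-k}Q_+(-\tau_j)\,\frac{g(-\tau_j)}{Q'(-\tau_j)} .$$
Here $(-\tau_j)^{-k}Q_+(-\tau_j)$ is the coefficient of $w^{k-1}$ in $Q(w)/(w+\tau_j)$. Hence $\rho_j>0$ by (\ref{eq:signs}).

Near zero, $\Psi(w)=O(|w|^{a-1})$. At infinity $\Psi(w)\to0$ uniformly, because
$$\Psi=w^{-k}(g-g_+)-w^{-k}(Q-Q_+)\,g/Q$$
and $b<m+1$. Apply Cauchy's formula to $\Psi(w)-\sum_j\rho_j/(w+\tau_j)$ on a keyhole contour. The contributions of both circles tend to zero, and the values on the two edges are conjugate. We obtain
$$\Psi(1)=\sum_{j=1}^m\frac{\rho_j}{1+\tau_j}-\frac1\pi\int_0^\infty\frac{\im\Psi(-t)}{1+t}\,dt\ge0 .$$

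The second inequality in (\ref{eq:sandwich}) is the first one applied to $m+1-X$. For this variable the zeros are $1/\tau_j$ and the Bernoulli sum is $m-B$.
$\blacksquare$

\begin{theorem}\label{th:round}
Suppose that $0\le S\le n$, where $n$ is a natural number, and that $\E e^{zS}\ne0$ for $|\im z|<\pi$. Then $S$ can be coupled with a Bernoulli sum $B$ of $n$ terms so that $|S-B|\le3/2$ almost surely.
\end{theorem}
\textit{Proof:}
Take $\theta\in(0,1)$ such that the essential bounds of $X=\theta S+\frac12$ are not integers. This excludes finitely many values. Let $j$ be the integer part of the lower bound. Apply Lemma~\ref{lm:round} to $X-j$, and add $j$ terms with parameter 1. This gives a Bernoulli sum $B$ of at most $n$ terms that satisfies (\ref{eq:sandwich}). Terms with parameter 0 bring their number to $n$.

Realize $X$ and $B$ as nondecreasing functions of one uniform variable. Then (\ref{eq:sandwich}) gives $\lfloor X\rfloor-1\le B\le\lceil X\rceil$, and hence $|\theta S-B|\le3/2$. Let $\theta\to1$ along a sequence for which the $n$ parameters and the joint laws of $(S,B)$ converge.
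$\blacksquare$

\begin{remark}
The condition on the zeros holds for every sum of independent $[0,1]$-valued variables $X_i$, since for $|\im z|<\pi$ the values of $e^{zX_i}$ lie in a sector of opening less than $\pi$. In particular, it holds for $\theta X$, where $X$ is a Bernoulli sum and $0<\theta<1$. This is the multiplication problem of \cite[Section 4]{GLP}.
\end{remark}

\subsection{Optimal value of the constant}

\begin{proposition}\label{pr:const}
For every $\gamma<3/2$ there are $\theta\in(0,1)$ and a Bernoulli sum $X$ such that no Bernoulli sum $B$ can be coupled with $S=\theta X$ so that $|S-B|\le\gamma$ almost surely.
\end{proposition}
\textit{Proof:}
Choose an odd $k\ge3$ with $2/(k+1)<3/2-\gamma$, and put $\theta=k/(k+1)$. Since $(k-1)/\theta<k$, we can fix an integer $K>k$ such that $j=\lceil K/\theta\rceil$ satisfies $j(k-1)/(K-1)<k$. Let $m\ge j$ be an odd multiple of $(k+1)/2$. Let $U$ and $V$ be independent binomial variables with parameters $(m,p)$, and put $X=U+m-V$.

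Suppose that $B$ exists for arbitrarily small $p$. Subtract the integer $\theta m-\frac12$ from both $S$ and $B$, so that $S=\frac12+\theta(U-V)$. As $S$ and $1-S$ have the same law, we may assume that $\Pb(B\ge1)\ge\frac12$.

If $B\ge k$, then
$$\theta(U-V)\ge k-\tfrac12-\gamma>k-2+\frac2{k+1}=\theta(k-1),$$
and so $U\ge k$. Thus $\Pb(B\ge k)=O(p^k)$ as $p\to0$.

On the other hand, $U-V\ge j$ implies $S\ge K+\frac12$ and hence $B\ge K$. So $\Pb(B\ge K)\ge p^j(1-p)^m$. The tail of a Bernoulli sum is a log-concave sequence, and therefore
$$\Pb(B\ge k)\ge\tfrac12\left(p^j(1-p)^m\right)^{(k-1)/(K-1)} .$$
The exponent of $p$ is less than $k$, which is a contradiction.
$\blacksquare$

\section{Continuous case}\label{sec:cont}

Now let $Y_1,\ldots,Y_n$ be a possibly inhomogeneous Markov chain on an arbitrary measurable space, with any law of $Y_1$. Suppose that the transition from $Y_{i-1}$ to $Y_i$ has a positive density $p_i(x,y)$ with respect to a $\sigma$-finite measure, and that for some $0\le\kappa<1$
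\begin{equation}\label{eq:birk}
p_i(x,y)\,p_i(x',y')\le\left(\frac{1+\kappa}{1-\kappa}\right)^2p_i(x,y')\,p_i(x',y)
\end{equation}
for all $i,x,x',y,y'$. This says that the contraction coefficients of Birkhoff \cite{Bir} are at most $\kappa$. The value $\kappa=0$ corresponds to independent trials. Put
$$\omega=\pi-4\arctan\sqrt\kappa,\qquad h=\pi/\omega .$$

\begin{theorem}\label{th:cont}
Assume (\ref{eq:birk}), and let $S=\sum_{i=1}^nf_i(Y_i)$ with measurable $0\le f_i\le1$. Then $S$ can be coupled with a Bernoulli sum $B$ of $\lceil n/h\rceil$ terms so that $|S-hB|\le3h/2$ almost surely. Therefore, for all real $t$,
$$\Pb\left(B\ge\frac th+\frac32\right)\le\Pb(S\ge t)\le\Pb\left(B\ge\frac th-\frac32\right).$$
\end{theorem}
\textit{Proof:}
By Theorem~\ref{th:round} applied to $S/h$, it suffices to show that $\E e^{zS}\ne0$ for $|\im z|<\omega$. We may assume $\kappa>0$, since the case $\kappa=0$ follows by letting $\kappa$ decrease to 0. We use a contraction of sectors, an idea related to the complex cones of Rugh \cite{Rugh}. Put $\varphi'=2\arctan\sqrt\kappa$ and $\varphi=\pi-\varphi'$. Then $\varphi-\varphi'=\omega$ and $\tan(\varphi'/2)=\kappa\tan(\varphi/2)$.

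Let $v$ be a bounded measurable function with nonzero values in a closed sector of opening $\varphi$. We claim that $u(x)=\E[v(Y_i)\mid Y_{i-1}=x]$ has nonzero values in a closed sector of opening $\varphi'$.

After a rotation, $v=v_1e^{i\varphi/2}+v_2e^{-i\varphi/2}$ with $v_1,v_2\ge0$. Then $u=u_1e^{i\varphi/2}+u_2e^{-i\varphi/2}$, where $u_1,u_2\ge0$ and $u_1+u_2>0$. Put $a=u_1(x)u_2(x')$ and $b=u_2(x)u_1(x')$. Integrating (\ref{eq:birk}) against $v_1(y)v_2(y')$, and then exchanging $x$ and $x'$, gives $|\sqrt a-\sqrt b|\le\kappa(\sqrt a+\sqrt b)$. Moreover,
$$u(x)\overline{u(x')}=\left(\sqrt a\,e^{i\varphi/2}+\sqrt b\,e^{-i\varphi/2}\right)^2+\left(\sqrt{u_1(x)u_1(x')}-\sqrt{u_2(x)u_2(x')}\right)^2 .$$
The first square is zero or has argument at most $\varphi'$ in absolute value. The second is nonnegative. So the angle between any two values of $u$ is at most $\varphi'$, which proves the claim.

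Multiplication by $e^{zf_i}$ widens a sector by at most $|\im z|<\varphi-\varphi'$. By backward induction on $i$, the function $\E[\exp\{z\sum_{j\ge i}f_j(Y_j)\}\mid Y_i=y]$ has nonzero values in a sector of opening $\varphi<\pi$. Taking $i=1$ and integrating, we get $\E e^{zS}\ne0$.
$\blacksquare$

\subsection{Optimal value of the step}

The extremal example is the one-dimensional Ising model, for which $\omega$ is the edge of the zeros found by Lee and Yang \cite{LY}. Any smaller step forces an error of order $n$.

\begin{proposition}\label{pr:step}
Let $S_n=Y_1+\cdots+Y_n$ for the stationary symmetric chain on $\{0,1\}$ that keeps its state with probability $s=(1+\kappa)/2$, where $0\le\kappa<1$. This chain satisfies (\ref{eq:birk}). If $0<h'<h$, then there is no infinite sequence of values of $n$ along which $|S_n-a_n-h'B_n|\le o(n)$ almost surely, with real numbers $a_n$, Bernoulli sums $B_n$ and a deterministic right-hand side.
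\end{proposition}
\textit{Proof:}
Suppose that such a sequence exists. The functions
$$\psi_n(z)=n^{-1}\log\E\exp\{z(a_n+h'B_n)\}$$
are holomorphic in the strip $|\im z|<\pi/h'$, which contains $i\omega$. On the real axis they converge to $\log\rho(z)$, where
$$\rho(z)=e^{z/2}\left(s\cosh(z/2)+\sqrt{s^2\sinh^2(z/2)+(1-s)^2}\right)$$
is the largest eigenvalue of the transition matrix multiplied by $\operatorname{diag}(1,e^z)$. If $p_j$ are the parameters of $B_n$, then
$$\psi_n''(z)=\frac{h'^2}{n}\sum_j\frac{p_j(1-p_j)e^{h'z}}{(1-p_j+p_je^{h'z})^2}.$$
On $[-1,1]$ this is at least a positive constant times $n^{-1}\operatorname{Var}B_n$. Since $\psi_n(0)=0$ and $\psi_n(\pm1)$ are bounded, $n^{-1}\operatorname{Var}B_n$ is bounded, and so is $\psi_n'(0)$ by convexity. The same formula now bounds $\psi_n''$, and hence $\psi_n$, on compact subsets of the strip. By Vitali's theorem, $\log\rho$ extends holomorphically to the strip.

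If $\kappa=0$, this is impossible because $\rho(z)=(1+e^z)/2$ vanishes at $i\pi$. If $\kappa>0$, the function $s^2\sinh^2(z/2)+(1-s)^2$ would have a holomorphic square root in the strip. But it has a simple zero at $i\omega$, since $\sin(\omega/2)=(1-\kappa)/(1+\kappa)$ and $0<\omega<\pi$.
$\blacksquare$

\section{Concluding remarks}

By Theorem~\ref{th:main}, an upper or lower bound that holds for sums of independent bounded vectors passes to the empirical distribution of a finite homogeneous chain with positive transitions. The loss is a factor that tends to one faster than any power of $1/n$, uniformly over all events. The groups depend on $n$, need not be identically distributed, and are not pieces of the path. We have not tried to minimize $D$, and we do not know whether the exponent $1/(d+1)$ can be improved.

For a single sum, Proposition~\ref{pr:step} shows that the step in Theorem~\ref{th:cont} is the best possible for every $\kappa$. Proposition~\ref{pr:const} shows the same for the error when $\kappa=0$. The best error for $\kappa>0$ remains open.

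\begin{thebibliography}{99}

\bibitem{BL} A.~D. Barbour and T. Lindvall. Translated Poisson approximation for Markov chains. \textit{J. Theoret. Probab.} 19 (2006), 609--630.

\bibitem{Ben} V. Bentkus. On Hoeffding's inequalities. \textit{Ann. Probab.} 32 (2004), 1650--1673.

\bibitem{Bir} G. Birkhoff. Extensions of Jentzsch's theorem. \textit{Trans. Amer. Math. Soc.} 85 (1957), 219--227.

\bibitem{Doe} W. Doeblin. Sur deux probl\`emes de M. Kolmogoroff concernant les cha\^{\i}nes d\'enombrables. \textit{Bull. Soc. Math. France} 66 (1938), 210--220.

\bibitem{GLP} S. Ghosh, T.~M. Liggett and R. Pemantle. Multivariate CLT follows from strong Rayleigh property. arXiv:1607.03036.

\bibitem{Hoef} W. Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{JS} M. Jerrum and A. Sinclair. Approximating the permanent. \textit{SIAM J. Comput.} 18 (1989), 1149--1178.

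\bibitem{KS} S. Karlin and W.~J. Studden. \textit{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{KM} I. Kontoyiannis and S.~P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \textit{Ann. Appl. Probab.} 13 (2003), 304--362.

\bibitem{LY} T.~D. Lee and C.~N. Yang. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. \textit{Phys. Rev.} 87 (1952), 410--419.

\bibitem{LP} C.~A. Le\'on and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \textit{Ann. Appl. Probab.} 14 (2004), 958--970.

\bibitem{MR} F. Merlev\`ede and E. Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. \textit{Electron. J. Probab.} 20 (2015).

\bibitem{MS} M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

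\bibitem{Nik} V. Nikulin. On the exponential probability bounds for the Bernoulli random variables. arXiv preprint, April 2010.

\bibitem{Rugh} H.~H. Rugh. Cones and gauges in complex spaces: spectral gaps and complex Perron--Frobenius theory. \textit{Ann. of Math.} 171 (2010), 1707--1752.

\bibitem{TT} W. Tang and F. Tang. The Poisson binomial distribution -- old \& new. arXiv:1908.10024.

\end{thebibliography}

\end{document}
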